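# The Price of Cache Replacement for Binary Cluster Trees with Fixed Addresses: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree-based retrieval at the network edge assumes a binary tree whose clusters at depth $h$ have diameter at most $\beta\gamma^h$. We ask which constants can be guaranteed online if every content keeps its place in the tree while it is cached. Contents lie in $[0,1]^D$, the cache holds at most $M$ of them, and at every moment it admits such a tree with $\beta=1$ and $\gamma=2^{-1/d}$, where $d<D$. The online tree uses $\gamma=2^{-1/\delta}$ with $\delta\ge d$. Under arbitrary replacement, $\beta$ can be bounded independently of $M$ if and only if $\delta\ge\min\{D,4d\}$. Below this threshold the optimal $\beta$ is $M^{\alpha+o(1)}$, and we determine $\alpha>0$ exactly. The lower bound also holds for randomized strategies and for least-recently-used replacement. Without evictions, or with first-in-first-out replacement, every $\delta>d$ allows a bounded $\beta$.**

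***Index Terms*—Edge caching, cluster tree, cache replacement, intrinsic dimension, online algorithms.**

## I. Introduction

Edge nodes keep multimedia contents (MCs) close to mobile users and must learn which of them to recommend. Caches are large, so this learning is done on clusters of similar MCs. Zhou *et al.* [1] arrange the clusters in a binary tree that grows from the root. Their Assumption 2 bounds the diameter of a cluster at depth $h$ by $\beta_s\gamma_s^h$, and this bound is added to the index by which clusters are selected. They also intend the system to work with any cache replacement policy.

These two requirements interact. A regular subdivision of a $D$-dimensional feature space gives $\gamma_s=2^{-1/D}$, whatever is cached. If the cached MCs have a smaller intrinsic dimension $d$, a tree fitted to them can reach $\gamma_s=2^{-1/d}$. However, the tree cannot be refitted freely, because reward statistics are stored and exchanged under the names of its nodes. This leads to our question: *if every state of the cache has a tree of dimension $d$, what is the best tree that can be kept online without moving cached MCs?*

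To state the answer, write $\gamma_s=2^{-1/(\lambda d)}$ with $\lambda\ge1$, and $\beta_s=\gamma_s^{-k}$. Thus $\lambda$ is the factor lost in dimension and $k$ is the number of wasted levels. Let $M$ be the cache capacity and fix $0<d<D$. The contributions are as follows.

1) Under arbitrary replacement, $k$ can be bounded independently of $M$ exactly when $\lambda d\ge\min\{D,4d\}$.
2) Below this threshold the optimal $k$ is $(\log M)/F(\lambda)+O(\log\log M)$, for an explicit function $F$. In particular $F(1)=1$: if no dimension may be lost, then to leading order nothing beats ignoring the features.
3) The lower bound holds for randomized strategies and for least-recently-used (LRU) replacement. With first-in-first-out (FIFO) replacement, or with $\lceil\log M\rceil$ subtree moves per eviction, every $\lambda>1$ allows a bounded $k$.
4) Without evictions, for $\lambda=1$ and $d\ge1$, the optimal deterministic $k$ is $(1+o(1))\log\log M$.

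These results concern the tree itself. We make no claim about regret or privacy.

Section II reviews earlier work and Section III gives the model. Section IV treats growing caches. Section V proves the main results and is independent of Section IV-C. Section VI evaluates the exponents, and Section VII concludes.

## II. Related Works

*Tree-based bandit algorithms* [1]–[3] take a tree with shrinking cells as given. *Semantic identifiers* in generative retrieval [4] are similar hierarchical addresses, and rewriting them is known to harm a trained retriever [5]. We know of no earlier bound on the quality of such addresses when they must stay fixed under evictions.

The *offline problem* amounts to covering a set by a Lipschitz image of a Cantor set. Balka and Keleti [6, Cor. 4.5] give a sufficient condition in terms of covering numbers. Barmpalias and Lewis-Pye [7] prove an online hierarchical Kraft lemma, which has no deletions; see also Shen [8]. The insertion part of our Lemma 2 is essentially their lemma, reproved in the form we need. Its eviction step is the familiar merging of half-empty blocks in a buddy allocator [9], [10].

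In *memory allocation* without relocation, the optimal overhead is logarithmic [11], [12]. Our adversary borrows Robson's idea of leaving a few objects behind to pin down many blocks [11]. The metric constraint makes the overhead polynomial.

*Dynamic hierarchical clustering* [13] allows points to be reassigned. Coester and Huang [14] prove distortion lower bounds for tree embeddings with departures. Their difficulty is keeping close points together, which Assumption 2 does not require. Our hard instances lie in a fixed hierarchy of well-separated cubes, so they embed in a tree metric with constant distortion.

The constant 4 and the recurrence (3) below are familiar from *online bidding* [15]. Combining partitions of doubly exponential sizes, as Algorithm 2 does, is standard in chaining [16]. Our main contribution is the converse: no addressing strategy of any form improves on the exponent of this scheme.

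## III. Problem Formulation

### A. System Model

*MCs:* Each MC has a feature vector in $[0,1]^D$, and distances are measured in the maximum norm. Different MCs may have equal vectors. Logarithms are binary, and $m=\lceil\log M\rceil$.

*Cluster Tree:* A tree gives each cached MC an infinite binary *address*. A node is a finite binary string, and its cluster consists of the cached MCs whose addresses extend it. Let $\delta>0$ and $\gamma=2^{-1/\delta}$, and let $k\ge0$ be an integer. A node at depth $k+j$ is called a *$j$-node*. The tree is a *$(\delta,k)$-tree* if

$$\text{any two MCs in the same } j\text{-node are at distance at most }\gamma^j,\quad j\ge0. \tag{1}$$

This is the upper inequality of [1, Assumption 2] with $\gamma_s=\gamma$ and $\beta_s=\gamma^{-k}$. We omit the lower inequality, which a finite cache cannot satisfy at all depths.

*Open Nodes:* A node is *open* if exactly one of its children is nonempty. Let $w_j$ and $o_j$ count the nonempty and the open $j$-nodes. Since $w_{j+1}=2w_j-o_j$, for $j<j'$ we have

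$$2^{-j}w_j=2^{-j'}w_{j'}+\sum_{\ell=j}^{j'-1}2^{-\ell-1}o_\ell. \tag{2}$$

*Cells:* A *$\rho$-cell* is a half-open dyadic cube whose side is the power of two in $(\rho/2,\rho]$. Cells are nested as $\rho$ decreases. A set of diameter at most $\rho$ meets at most $3^D$ of the $\rho$-cells.

### B. System Workflow

The cache starts empty, and each update inserts or evicts one MC. A *strategy* knows all parameters and assigns an address when an MC is inserted. Unless we explicitly allow moves, this address is fixed until the MC is evicted.

Under FIFO or LRU, updates arise from requests. A request for an uncached MC inserts it. If the cache is full, the earliest inserted MC (FIFO) or the least recently requested MC (LRU) is evicted first.

### C. Adversary Model

Fix $0<d<D$. A cache is *admissible* if it has at most $M$ MCs and admits a $(d,0)$-tree. Subsets of admissible caches are admissible. The adversary may use any update sequence in which every cache is admissible.

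A deterministic strategy *achieves* $(\delta,k)$ if it has a $(\delta,k)$-tree after every update of every such sequence. A randomized strategy achieves $(\delta,k)$ if, on each fixed sequence, it keeps such a tree throughout with probability at least $1/2$.

### D. Performance Metric

For $\delta=\lambda d$ with $\lambda\ge1$, we seek the least achievable $k$ as $M\to\infty$. Constants in $O(\cdot)$ depend only on $d$, $D$ and $\lambda$. For $1\le\lambda<4$ define

$$u_0=0,\qquad u_1=1,\qquad u_{i+1}=\lambda(u_i-u_{i-1}). \tag{3}$$

Let $r\ge1$ be the first index with $u_{r+1}\le u_r$, and put $F=F(\lambda)=u_r$.

*Lemma 1:* The index $r$ is finite, and $u_1+\dots+u_{i+1}=1+\lambda u_i$ for all $i\ge0$.

*Proof:* The sum telescopes. While the sequence increases, the ratios $v_i=u_{i+1}/u_i$ satisfy $v_{i+1}=\lambda(1-1/v_i)\le(\lambda/4)v_i$. Hence they cannot all exceed 1. ■

## IV. Proposed Algorithm for Growing Caches

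### A. Algorithm Description

Algorithm 1 maintains three invariants.

- (I1) Every $m$-node holds at most one MC.
- (I2) For $j<m$, the MCs of a nonempty $j$-node lie in one $\gamma^j$-cell, its *owner*.
- (I3) For $j<m$, each $\gamma^j$-cell owns at most one open $j$-node.

Only its eviction routine changes addresses.

```
Algorithm 1: Open-Node Packing
Insert(x):
1  if the γ^j-cell of x owns an open j-node for some j < m then
2      v ← the empty child of that node, for the largest such j
3  else v ← the first empty 0-node
4  address of x ← v followed by zeros
Evict(x):
5  remove x
6  for j = m−1 down to 0 do
7      if some cell owns two open j-nodes then
8          move the nonempty child of one, with its subtree,
           to the empty child of the other
```

### B. Upper Bound Analysis

*Lemma 2:* Let $\delta>0$ and $\gamma=2^{-1/\delta}$. Suppose that every cache has at most $M$ MCs and, for each $j<m$, is covered by $K_j$ sets of diameter at most $\gamma^j$. Then Algorithm 1 maintains a $(\delta,k)$-tree whenever

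$$2^k\ge1+3^D\sum_{j<m}2^{-j-1}K_j .$$

It makes at most $m$ subtree moves per eviction.

*Proof:* First allow an unlimited supply of 0-nodes. An insertion preserves (I1), and it preserves (I2) because cells are nested. It creates open nodes only at levels where the cell of $x$ owned none, so (I3) holds.

A move at level $j$ preserves (I1) and (I2), since both nodes have the same owner. It does not affect (I3) at deeper levels. We claim that when the loop reaches level $j$, at most one $(j+1)$-node has been emptied and none has been filled. This is true for $j=m-1$. If it is true for $j$, at most one $j$-node has changed its state, by becoming empty or open. In the second case at most one move restores (I3), and that move empties one $j$-node and fills none. This proves the claim and restores all invariants.

By (I3), $o_j\le3^DK_j$. Also $w_m\le2^m$, so (2) gives $w_0\le2^k$ after every update. Hence only the first $2^k$ 0-nodes are used. Finally, (I1) and (I2) imply (1). ■

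*Theorem 1:* Suppose that there are no evictions, or that replacement is FIFO, or that $m$ subtree moves are allowed per eviction. Then a deterministic strategy achieves $(\lambda d,k)$ with $k=O(1)$ if $\lambda>1$, and with $k\le\log\log M+O(1)$ if $\lambda=1$.

*Proof:* The clusters at depth $\lceil j/\lambda\rceil$ of a $(d,0)$-tree allow $K_j=2^{\lceil j/\lambda\rceil}$. The sum in Lemma 2 is then at most $\sum_{j<m}2^{-j(1-1/\lambda)}$. This settles the first and third cases.

For FIFO, cut the insertions into batches of $M$, and assign the batches alternately to the two children of the root. Serve each batch by a fresh copy of Algorithm 1 that ignores evictions. While a batch arrives, all its MCs are cached, so they form an admissible set. The preceding batch of the same parity has already left. This costs one more level. ■

### C. Lower Bound Analysis

*Theorem 2:* Let $1\le d<D$. Every deterministic strategy that achieves $(d,k)$ on sequences without evictions has $k\ge\log\log M-\log\log\log M-O(1)$.

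We place points near a curve at many scales, in the spirit of Alon and Azar [17]. We use Assouad's result [18, Prop. 4.4] that $([0,1],|s-t|^{1/d})$ has a bi-Lipschitz embedding in $\mathbb R^D$ when $1<d<D$. For $d=1$ a segment serves.

*Proof:* Let $\gamma=2^{-1/d}$ and $\eta=\gamma/3$. After scaling, there are $f:[0,1]\to[1/3,2/3]^D$ and $\kappa>0$ with

$$\kappa|s-t|^{1/d}\le\|f(s)-f(t)\|\le\eta|s-t|^{1/d}. \tag{4}$$

*Points off the curve.* Let $R\ge1$. By (4), the part of the curve within $(R+2)\rho$ of $f(t)$ is covered by $O(R^d)$ sets of diameter at most $\rho$. Its $2\rho$-neighborhood has volume $O(R^d\rho^D)$, which is less than $(2R\rho)^D$ for a large constant $R$. Hence there is a constant integer $e\ge0$ such that, for all $t$ and $j$, some point $y(t,j)$ is within $\gamma^{j-e}$ of $f(t)$ and more than $2\gamma^j$ from the curve.

*The sequence.* Fix an integer $g\ge0$ with $2^g\ge(4/\kappa)^d$, and set

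$$P=\left\lfloor\frac{\log M}{2\log\log M}\right\rfloor,\qquad \Delta=e+g+\lceil\log(2P\eta^{-d})\rceil .$$

The phases are $j=P\Delta,(P-1)\Delta,\dots,\Delta$, in this order. In phase $j$ put $j'=j+\Delta$. Split the grid $2^{-j'}\mathbb Z\cap[0,1)$ into progressions of step $2^{g-j}$, each with $2^{j-g}$ elements. The adversary picks one progression and inserts $y(t,j')$ for every $t$ in it. For large $M$, the total number of MCs is at most $2^{P\Delta+1}\le M$.

*Admissibility.* Give $y=y(t,j')$ the parameter $t_y=t$ and the weight $\omega_y=\eta^{-d}2^{e-j'}$. Then $\|y-f(t_y)\|\le\eta\omega_y^{1/d}$, and the total weight is at most $1/2$. In particular, all MCs lie in $[0,1]^D$. Order them by parameter, breaking ties arbitrarily, and put

$$\pi_y=t_y+\omega_y+2\sum_{z\text{ before }y}\omega_z\in[0,2).$$

For $y\ne z$ we have $|\pi_y-\pi_z|\ge|t_y-t_z|+\omega_y+\omega_z$. Therefore $\|y-z\|\le\gamma|\pi_y-\pi_z|^{1/d}$, and the binary expansions of the numbers $\pi_y/2$ form a $(d,0)$-tree.

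*Progress in a phase.* Let $W=\sum_{\ell=j}^{j'-1}2^{-\ell-1}o_\ell$ at the start of phase $j$. All old MCs are within $\gamma^{j'}$ of the curve. By (1), each new MC therefore enters a $j'$-node that was empty at the start. The new MCs are pairwise at least $2\gamma^j$ apart, so they enter distinct $j$-nodes.

Fix an old MC $x_v$ in each initially open $\ell$-node $v$ with $j\le\ell<j'$. Say that $v$ *serves* $t$ if $\|x_v-f(t)\|\le2\gamma^{\ell-e}$. If $y(t,j')$ enters an initially nonempty $j$-node, its address passes through such a node $v$, and $v$ serves $t$ by (1).

By (4), the parameters served by $v$ differ by at most $2^{g+e-\ell}$. They form at most a fraction $2^{g+e-\ell+1}$ of the grid. Thus at most a fraction $2^{g+e+2}W$ of the grid is served at all.

Pick the progression with the most unserved parameters. By (2), the final value of $2^{-j}w_j$ exceeds the initial value of $2^{-j'}w_{j'}$ by at least

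$$W+\max\{0,\;2^{-g}-2^{e+2}W\}\ge2^{-g-e-2}.$$

Since $2^{-j}w_j\le2^k$ always holds, summing over the phases gives $2^k\ge2^{-g-e-2}P$. ■

## V. Proposed Algorithm for Cache Replacement

### A. Algorithm Description

Evictions are now arbitrary and addresses are fixed. Algorithm 2 looks at the features only at a few checkpoint scales. At each of them, occupied cells borrow labels from a pool.

```
Algorithm 2: Checkpoint Labelling
Input: real checkpoints 0 = h_0 < h_1 < ... < h_p with h_p ≥ m
Insert(x):
1  for i = 1, ..., p−1 do
2      C ← the 2^(−h_i/d)-cell containing x
3      if C has no i-label then
4          give it an unused i-label of ⌈h_i⌉ + ⌈D log 3⌉ bits
5      block i ← the i-label of C
6  block p ← an m-bit label held by no other cached MC
7  address of x ← blocks 1, ..., p, followed by zeros
Evict(x):
8  release the label of x and the labels of cells that become empty
```

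### B. Upper Bound Analysis

*Theorem 3:* Under arbitrary replacement, a deterministic strategy achieves $(\lambda d,k)$ with

- $k=O(1)$ if $\lambda d\ge\min\{D,4d\}$;
- $k\le(\log M)/F(\lambda)+O(1)$ if $1\le\lambda<4$.

*Proof:* If $\lambda d\ge D$, interleave the binary expansions of the coordinates. A node at depth $D+j$ has diameter at most $2^{-j/D}\le\gamma^j$, so $k=D$ suffices.

For the other cases use Algorithm 2. An admissible cache meets at most $3^D2^{\lceil h\rceil}$ of the $2^{-h/d}$-cells, so a label is always available. With $c=D\log3+2$, block $i$ has at most $h_i+c$ bits. Suppose that

$$\sum_{l=1}^{i+1}(h_l+c)\le k+\lambda h_i\qquad(0\le i<p). \tag{5}$$

Consider two distinct MCs in one $j$-node. They differ in block $p$, so their first $k+j$ bits contain exactly $i$ complete blocks for some $i<p$. By (5), $j<\lambda h_i$. Their distance is therefore at most $2^{-h_i/d}\le\gamma^j$, which proves (1).

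If $\lambda\ge4$, take $h_i=(2^i-1)c$ and stop when $h_p\ge m$. The left side of (5) is $4h_i+2c$, so $k=\lceil2c\rceil$ suffices.

If $\lambda<4$, take $p=r$ and $h_i=u_im/F$. By Lemma 1, the left side of (5) is at most $m/F+\lambda h_i+rc$. So $k=\lceil m/F+rc\rceil$ suffices. ■

### C. Lower Bound Analysis

Let $1\le\lambda<4$, $\lambda d<D$ and $\gamma=2^{-1/(\lambda d)}$. The adversary makes the MCs of a small cube occupy many nodes and then evicts most of them. The survivors still occupy many coarser nodes, which MCs from other cubes cannot use. Repeating this at every scale exhausts the tree.

The next lemma prescribes how many MCs survive at each scale. The function $\nu$ will be the logarithm of that number.

*Lemma 3:* Let $L>0$. Define $\nu$ on $[0,\infty)$ by linear interpolation of $\nu(u_iL)=u_{i+1}L$ for $0\le i<r$, and by $\nu=FL$ on $[u_{r-1}L,\infty)$. Then all slopes of $\nu$ lie in $[0,\lambda-1]$, and

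$$\lambda(y-x)-\bigl(\nu(y)-\nu(x)\bigr)\le y\qquad\text{whenever }0\le x\le y\le\nu(x). \tag{6}$$

*Proof:* For $0\le i\le r-2$, the slope on $[u_iL,u_{i+1}L]$ is

$$\frac{u_{i+2}-u_{i+1}}{u_{i+1}-u_i}=\lambda-\frac{u_{i+1}}{u_{i+1}-u_i}\in[0,\lambda-1].$$

Hence $(\lambda-1)y-\nu(y)$ is nondecreasing, and it suffices to prove (6) at $y=\nu(x)$. There it reads

$$\nu(\nu(x))\ge\lambda(\nu(x)-x).$$

At $x=u_iL$ with $i\le r-2$, this is an equality by (3). At $x=u_{r-1}L$, it says $u_r\ge u_{r+1}$. Between consecutive such points both sides are affine. Beyond the last one, the left side is constant and the right side decreases. ■

*Cubes:* Choose an integer $q\ge1$ such that $Q=2^q$ satisfies $\lfloor\gamma^{-q}/3\rfloor^D\ge2Q$. This is possible because $\gamma^{-qD}=Q^{D/(\lambda d)}$ and $\lambda d<D$.

The only 0-cube is $[0,1]^D$. Inside each $t$-cube, of side $\gamma^{qt}$, choose $2Q$ children of side $\gamma^{q(t+1)}$ at mutual distance at least twice their side. These are the $(t+1)$-cubes. Distinct $t$-cubes are more than $\gamma^{qt}$ apart.

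*Parameters:* For large $M$ put

$$N=m-\lceil\log m\rceil-q-4,\quad L=N/F,\quad t_1=\lceil\lambda N/q\rceil,\quad T=t_1+N.$$

Then $T<5m$. Write $z_t=qt/\lambda$, so that a $t$-cube has side $2^{-z_t/d}$. Define

$$a_t=\begin{cases}\lfloor\nu(z_t)\rfloor,&0\le t\le t_1,\\ T-t,&t_1\le t\le T,\end{cases}\qquad n_t=2^{a_t},\qquad b_t=\frac{Qn_t}{n_{t+1}}.$$

Both cases give $a_{t_1}=N$. By Lemma 3, $-1\le a_{t+1}-a_t\le q$. Hence $b_t$ is an integer in $[1,2Q]$ for every $t<T$.

*The Sequence:* The adversary runs the following procedure on the 0-cube.

```
Fill(C), for a t-cube C:
1  if t = T then insert one MC at the center of C and return
2  run Fill on the first b_t children of C, one after another
3  split the Q·n_t MCs now in C, in order of insertion,
   into n_t groups of size Q
4  independently in each group, keep one uniformly random MC
   and evict the others
```

A call on a $t$-cube leaves exactly $n_t$ survivors. The sequence does not depend on the strategy.

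*Lemma 4:* There is an integer $j_0=O(\log m)$ with the following property. After all feature vectors are multiplied by $\gamma^{j_0}$, every cache that can arise has at most $M$ MCs and admits a $(d,0)$-tree whose addresses all begin with 0.

*Proof:* We first work before scaling. For a call on a $t$-cube with $t<T$, its *pile* consists of the survivors of its finished children that are still cached. At any time the cache is a union of at most $T$ piles, at most one for each $t$. A pile at stage $t$ has at most $Qn_t$ MCs. The cache therefore has at most $TQ2^N\le M$ MCs.

We claim that, for every integer $s\ge0$, a pile at stage $t$ is covered by at most $Q2^{z_s}$ sets of diameter at most $2^{-z_s/d}$. There are three cases.

- If $s\le t$, one cube suffices.
- If $z_s\ge a_t$, singletons suffice.
- Otherwise $t<s<t_1$ and $z_s\le\nu(z_t)$. By (6), the number of $s$-cubes visited inside the $t$-cube is

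$$b_t\cdots b_{s-1}=2^{q(s-t)-(a_s-a_t)}\le2\cdot2^{\lambda(z_s-z_t)-(\nu(z_s)-\nu(z_t))}\le2\cdot2^{z_s}.$$

This proves the claim. Given an integer $h\ge0$, take the least $s$ with $z_s\ge h$, so that $z_s\le h+q$. The cache is then covered by $TQ^22^h$ sets of diameter at most $2^{-h/d}$.

Apply Lemma 2 with $\delta=d$ to this one cache, inserted in any order. It has a $(d,k_0)$-tree with $k_0=\lceil\log(1+3^DmTQ^2)\rceil$. Take $j_0=\lceil\lambda(k_0+1)\rceil$. After scaling, each cluster at depth $h\ge0$ has diameter at most $2^{-(h+1)/d}$. Prefixing 0 to all addresses gives the required tree. ■

*Theorem 4:* Let $d\le\lambda d<\min\{D,4d\}$. Every deterministic or randomized strategy with fixed addresses that achieves $(\lambda d,k)$ under arbitrary replacement has

$$k\ge\frac{\log M}{F(\lambda)}-O(\log\log M).$$

The same holds under LRU replacement.

*Proof:* Use the scaled sequence of Lemma 4, and put $j_t=j_0+qt$. As long as (1) holds, cached MCs from distinct $t$-cubes lie in distinct $j_t$-nodes.

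For a visited $t$-cube $C$ with $t<T$, let $E_C$ be the event that (1) has held after every update up to line 3 of Fill($C$). On $E_C$, let $Z_C$ count the ordered pairs of survivors of this call that share a $j_t$-node, including pairs $(x,x)$. Off $E_C$, put $Z_C=0$. For $t=T$, put $Z_C=1$. We prove by downward induction that

$$\mathbb E Z_C\le(T-t+1)\,n_t. \tag{7}$$

This is clear for $t=T$. Let $t<T$ and assume $E_C$, which implies the corresponding events for the visited children $C'$. At line 3, MCs from different children lie in different $j_{t+1}$-nodes, and no address has changed. So exactly $\sum_{C'}Z_{C'}$ ordered pairs of MCs in $C$ share a $j_{t+1}$-node.

Each $j_t$-node has $Q$ descendants that are $j_{t+1}$-nodes. By the Cauchy–Schwarz inequality, at most $Q\sum_{C'}Z_{C'}$ ordered pairs share a $j_t$-node.

The choices in line 4 are independent of the past. A pair of distinct MCs survives with probability at most $Q^{-2}$, and exactly $n_t$ pairs $(x,x)$ survive. Therefore

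$$\mathbb EZ_C\le n_t+\frac1Q\sum_{C'}\mathbb EZ_{C'}\le n_t+\frac{b_t}{Q}(T-t)\,n_{t+1}=(T-t+1)\,n_t,$$

which is (7).

Now let $C$ be the 0-cube. Its $n_0$ survivors are distributed among the $2^{k+j_0}$ nodes at depth $k+j_0$. So $Z_C\ge n_0^2/2^{k+j_0}$ on $E_C$. By Lemma 4, $\Pr[E_C]\ge1/2$, and (7) gives

$$2^{k+j_0}\ge\frac{n_0}{2(T+1)}.$$

Since $\log n_0=\lfloor N/F\rfloor$, $T<5m$ and $j_0=O(\log m)$, the bound follows.

For LRU, first request $M$ filler MCs, all with feature vector 0. To insert $x$, request every cached MC except one filler, and then request $x$. To evict $x$, request every other cached MC, and then request a new filler with feature vector 0. This reproduces the sequence above among the other MCs. The caches remain admissible, because all fillers can take the address $100\ldots$ in the tree of Lemma 4. The proof of (7) is unchanged. ■

*Corollary 1:* Let $0<d<D$ and $\delta=\lambda d\ge d$. With fixed addresses, under arbitrary or LRU replacement, $k$ can be bounded independently of $M$ if and only if $\delta\ge\min\{D,4d\}$. Below this threshold, the optimal $\beta_s=2^{k/\delta}$ is

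$$\beta_s=M^{1/(\delta F(\lambda))+o(1)}.$$

*Proof:* Combine Theorems 3 and 4. ■

*Remark 1:* The hard sequence has length polynomial in $M$. Its insertions are deterministic, so Theorem 4 holds even if the strategy knows all future MCs and their order. The loss comes from not knowing which MCs will be evicted.

*Remark 2:* The proof uses only the first $k+O(\log M)$ bits of each address. It therefore also covers a lazily expanded tree, provided that nonempty leaves are expanded to this depth between updates. It does not cover indexes that move MCs, have unbounded degree, or use measured diameters in place of a bound determined by depth.

## VI. Numerical Results

Table I evaluates recurrence (3). Its last row is the limit of $k/\log M$ for an optimal strategy when $\lambda d<D$.

TABLE I
Optimal Exponents Under Cache Replacement

| $\lambda$ | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 |
|---|---|---|---|---|---|---|
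| Address blocks $r$ | 1 | 2 | 2 | 3 | 4 | 7 |
| $F(\lambda)$ | 1 | 1.5 | 2 | 3.75 | 9 | 69.67 |
| $1/F(\lambda)$ | 1 | 0.667 | 0.5 | 0.267 | 0.111 | 0.014 |

The experiments in [1] use $D=6$ features. If $d=1$, a bounded $\beta_s$ under LRU requires a tree of dimension at least 4, whereas FIFO allows any dimension above 1. If $d\ge3/2$, LRU forces the full dimension 6. These statements are asymptotic, and we have not optimized the constants in the lower bounds.

## VII. Conclusion

For binary cluster trees with fixed addresses, arbitrary cache replacement raises the dimension threshold from $d$ to $\min\{D,4d\}$. Below the threshold, checkpoint labelling attains the optimal exponent. An additive gap of $O(\log\log M)$ remains between Theorems 3 and 4. We also leave open the insertion-only optimum for $\lambda=1$ and $d<1$, and the threshold when each MC may change its address a bounded number of times.
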